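\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{Propensity Score Estimation from a Prevalent Cohort without Survival Times: Identification and the Exact Minimax Risk}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Existing corrections of the propensity score for length bias use recorded durations or a second sample of incident cases. We ask what can be learned from the treatment and covariates of the prevalent cases alone, when the propensity score is logistic and hazards are proportional with an unspecified baseline. We find all models under which the unadjusted logistic regression is correctly specified. Its slopes then equal the population slopes if and only if the hazard has no treatment--covariate interaction. In the absence of interaction, the slopes are identified even when that regression is misspecified, provided the elasticity of mean survival with respect to the hazard is bounded by some $K$. Under stationary incidence, $K=1$ covers every nondecreasing hazard. The slopes can be estimated at the root-$n$ rate up to a multiple of the vector of log hazard ratios. The remaining direction is much harder. For bounded covariates, the minimax absolute error of a slope is asymptotic to $K\Gamma B/(2\log\log n)$, where $\Gamma$ and $B$ bound the log hazard ratios of the treatment and the covariates. For standard normal covariates it is asymptotic to $K\Gamma/(8\log n)^{1/2}$.
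\end{abstract}

\section{Introduction}

A cross-sectional survey of a disease finds only the patients who are alive on the day of the survey. Long survivors are therefore overrepresented, and so is every combination of treatment and covariates that favours long survival. When incidence is constant over calendar time, each combination is sampled in proportion to its mean lifetime (Bergeron et al., 2008).

This selection changes the propensity score. Cheng \& Wang (2012) correct a logistic propensity model by an offset computed from a fitted Cox model. Ertefaie et al.\ (2013) avoid the Cox model, under stationary incidence, by weighting the subjects whose deaths are observed. Both methods need onset dates and follow-up, which are often the most expensive and least reliable parts of the data.

The simulation of Ertefaie et al.\ raises the question of whether durations are needed at all. The Cox model in their description of the offset method has main effects only, but their simulated hazard contains treatment--covariate interactions. As Section 4 explains, all the bias that they find in the unadjusted slopes comes from those interactions. Is this an accident of their exponential baseline? More generally, do the treatment and covariates of the survivors determine the slopes of the propensity score, and how accurately? The slopes are enough for matching or stratification, since the linear predictor is a balancing score whatever the intercept (Rosenbaum \& Rubin, 1983).

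We answer these questions for an unspecified baseline hazard, allowing a frailty and nonstationary incidence. Without interaction, an unadjusted logistic regression that fits exactly has the right slopes (Theorem 1). Under a mild condition, the slopes are identified whether or not it fits (Theorem 2). However, a lack of fit of size $\epsilon$ can conceal a bias of order $1/\log\log(1/\epsilon)$. We find the exact constant in this relation (Theorem 3) and in the minimax risk (Theorem 4). The difficulty is confined to one direction in the space of slopes (Theorem 5).

The closest earlier work is Chan (2013), who estimates a propensity score without survival data, using both an incident and a prevalent sample and a log-linear model for mean survival. We use one sample, and mean survival under a Cox model is generally not log-linear. The classical example of selection that changes only a logistic intercept is case-control sampling (Prentice \& Pyke, 1979). For log-linear selection probabilities, the bias of a slope is known to equal an interaction coefficient; see Gkatzionis et al.\ (2023) and their references. Our identification argument combines identification at infinity (Chamberlain, 1986) with analytic continuation of a Laplace transform, a device familiar from mixed proportional hazards models (Abbring \& van den Berg, 2003). Trefethen (2020) quantifies the loss of accuracy in continuation along a strip, and Brown \& Grabovsky (2024) do so for extrapolation of a completely monotone function to a fixed point. Our lower bounds need extremal functions that come from lifetime distributions and imitate a linear term in the logit. We construct them from perpetuities (Vervaat, 1979) whose jumps are indexed by a planar lattice. The passage from a modulus of continuity to a minimax risk follows Donoho \& Liu (1991). We know of no earlier identification result or risk bound for the present model.

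\section{Length-biased sampling}

This section expresses the selection of prevalent cases through a single unknown function.

\subsection{Notation}

Let $T^{pop}$, $D^{pop}\in\{0,1\}$ and $X^{pop}\in\R^p$ be the lifetime from onset, the treatment and the covariates of an incident case. Onsets form a Poisson process, and $H(da)$ is the expected number occurring $a$ time units before the survey. \emph{Stationarity} means that $H$ is proportional to Lebesgue measure. We observe only the independent pairs $(D_i,X_i)$, $i=1,\dots,n$, of cases alive at the survey. The following are assumed throughout.

\begin{itemize}
\item[\it A1.] The law of $(T^{pop},D^{pop},X^{pop})$ is the same for all onset dates.
\item[\it A2.] $\logit\pr(D^{pop}=1\mid X^{pop}=x)=\alpha_0+\alpha^\top x$, and the law of $X^{pop}$ is unrestricted.
\item[\it A3.] $\pr(T^{pop}>t\mid d,x)=\E\exp\{-W\Lambda(t)e^{\gamma d+\beta_d^\top x}\}$. The cumulative hazard $\Lambda$ is unknown, as is the law of the frailty $W>0$, which does not depend on $(d,x)$.
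\item[\it A4.] The function $m(\theta)=\int\E\{e^{-\theta W\Lambda(a)}\}\,H(da)$ is finite for all $\theta>0$ and is not constant.
\item[\it A5.] The law $Q$ of the sampled covariate $X$ has a density bounded below by some $q_0>0$ on a cube $\cX=x_0+[-r,r]^p$.
\end{itemize}

The Cox model is the case $W=1$. We say that there is \emph{no interaction} if $\beta_1=\beta_0$, and then write $\beta$ for the common value.

\subsection{The selection function}

Cases with treatment $d$ and covariates $x$ are sampled with weight $m(e^{\gamma d+\beta_d^\top x})$. Under stationarity this is proportional to their mean lifetime. Put $\ell(u)=\log m(e^u)$ and $k=-\ell'$. By Bayes' rule, the propensity score in the sample, $P(x)=\pr(D=1\mid X=x)$, has logit
\begin{equation}\label{eq:rho}
\rho(x)=\alpha_0+\alpha^\top x+\ell(\gamma+\beta_1^\top x)-\ell(\beta_0^\top x).
\end{equation}
With no interaction this becomes
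\begin{equation}\label{eq:g}
\rho(x)=\alpha_0+\alpha^\top x+g(\beta^\top x),\qquad g(u)=\ell(u+\gamma)-\ell(u)=-\int_u^{u+\gamma}k(s)\,ds .
\end{equation}
The law $Q$ is a reweighting of the unrestricted law of $X^{pop}$. We therefore hold $Q$ fixed, and call a parameter identified if it is determined by $\rho$ on $\cX$.

The function $m$ is the Laplace transform of a measure on $[0,\infty)$. Conversely, every finite nonconstant Laplace transform can occur, as one sees by taking $W=1$ and $\Lambda(t)=t$. Thus $m$ is analytic for $\operatorname{Re}\theta>0$, where $|m(\theta)|\le m(\operatorname{Re}\theta)$. Also, $\ell$ is real analytic and $k>0$.

For a Cox model under stationarity, $k$ is the elasticity of mean survival with respect to a proportional reduction of the hazard, known in demography as the entropy of the life table (Keyfitz, 1977). Let $\cM_K$ be the set of functions $m$ with $k\le K$. By (\ref{eq:g}), for $m\in\cM_K$,
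\begin{equation}\label{eq:range}
g\text{ takes its values between }0\text{ and }-K\gamma,\qquad |g'|\le K .
\end{equation}
Under stationarity, with any frailty, $m\in\cM_K$ whenever $\Lambda(t)^K/t$ is nondecreasing. Indeed, for $c\ge1$ we then have $c\Lambda(t)\le\Lambda(c^Kt)$, so that $m(c\theta)\ge c^{-K}m(\theta)$. In particular, $K=1$ covers every nondecreasing baseline hazard.

\section{Propensity score estimation without survival times}

\subsection{The unadjusted regression}

We say that the \emph{naive model holds} if $\rho(x)=a_0+a^\top x$ on $\cX$ for some $(a_0,a)$. Ordinary logistic regression on $\cX$ then estimates $a$.

\begin{theorem}
The naive model holds in the following cases and in no others:
\begin{itemize}
\item[(i)] $\beta_1=\beta_0$, and either $\beta_0=0$ or $m(e^\gamma\theta)/m(\theta)$ is constant;
\item[(ii)] $\beta_1\ne\pm\beta_0$, and $m(\theta)$ is proportional to $\theta^{-c}$ for some $c>0$;
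\item[(iii)] $\beta_1=-\beta_0\ne0$, and $k(u)+k(\gamma-u)$ equals a constant $2c>0$.
\end{itemize}
In case (i), $a=\alpha$. In cases (ii) and (iii), $a=\alpha-c(\beta_1-\beta_0)\ne\alpha$.
\end{theorem}

The proofs of all theorems are in the Appendix. For a Cox model under stationarity, uniqueness of Laplace transforms gives the first two cases a simple meaning. The ratio in (i) is constant exactly when $e^\gamma\Lambda(t)=\Lambda(bt)$ for some $b>0$, that is, when treatment also acts by rescaling time. Case (ii) is the Weibull baseline. Case (iii) occurs, for example, with $\gamma=0$ and $m(\theta)=1/(1+\theta)$.

\subsection{Identification and stability}

When the naive model fails, the slopes can still be separated from the selection term.

\begin{theorem}
Among models with no interaction and bounded $k$, the vector $\alpha$ is identified. It is not identified if either restriction is removed. The intercept $\alpha_0$ is not identified when $\gamma\ne0$.
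\end{theorem}

We next measure the stability of these conclusions. Fix positive constants $K,\Gamma,B$ and $M\ge K\Gamma$. Let $\cP$ be the set of parameter values with no interaction and
\[
m\in\cM_K,\qquad|\gamma|\le\Gamma,\qquad\|\beta\|\le B,\qquad|\alpha_0|\le M,\qquad\|\alpha\|\le M,
\]
where $\|\cdot\|$ is the Euclidean norm. Define
\begin{align*}
\omega_1(\epsilon)&=\sup\bigl\{\|a-\alpha\|:\ \sup\nolimits_{\cX}|\rho(x)-a_0-a^\top x|\le\epsilon\bigr\},\\
\omega_2(\epsilon)&=\sup\bigl\{\|\tilde\alpha-\alpha\|:\ \sup\nolimits_{\cX}|\tilde\rho-\rho|\le\epsilon\bigr\}.
\end{align*}
The first supremum is over $\cP$ and all $(a_0,a)$, and the second is over pairs of members of $\cP$. Thus $\omega_1(\epsilon)$ is the largest bias compatible with a lack of fit of at most $\epsilon$. We write $\sim$ when a ratio tends to one.

\begin{theorem}
As $\epsilon\to0$,
\[
\omega_1(\epsilon)\sim\frac{K\Gamma B}{2\log\log(1/\epsilon)},\qquad
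\omega_2(\epsilon)\sim\frac{K\Gamma B}{\log\log(1/\epsilon)} .
\]
\end{theorem}

The constants arise as follows. An error of $\epsilon$ on $\cX$ allows $\rho$ to be continued to a distance of about $B^{-1}\log\log(1/\epsilon)$ in each direction. Along a chord of twice that length, the selection term changes by at most $K\Gamma$. The main work is to show that a single baseline hazard makes both limits sharp at once.

\subsection{Minimax estimation}

For a fixed unit vector $v$, let
\[
R_n=\inf_{\hat\psi}\ \sup_{\cP}\ \E|\hat\psi-v^\top\alpha|,
\]
where the infimum is over all estimators based on $(D_i,X_i)$, $i=1,\dots,n$.

\begin{theorem}
As $n\to\infty$,
\[
\text{(i)}\quad R_n\sim\frac{K\Gamma B}{2\log\log n}\quad\text{if $Q$ has bounded support;}\qquad
\text{(ii)}\quad R_n\sim\frac{K\Gamma}{(8\log n)^{1/2}}\quad\text{if $Q=N(0,I_p)$.}
\]
Both relations remain true if $\cP$ is reduced in either one of the following ways:
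\begin{itemize}
\item[(a)] to Cox models under stationarity, with nondecreasing baseline hazard if $K=1$;
\item[(b)] to the models with the known log hazard ratios $(\gamma,\beta)=(\Gamma,Bv)$.
\end{itemize}
\end{theorem}

The slopes can therefore be estimated uniformly consistently without observing any duration. For bounded covariates, however, a guaranteed error of $\delta$ requires a sample of size $\exp\exp[\{1+o(1)\}K\Gamma B/(2\delta)]$, even if the hazard ratios are known. The estimators in the proof serve to establish these limits and are not proposed for routine use.

Only the direction of $\beta$ is this difficult. Let $\hat P$ be the least squares fit of $D$ on the polynomials of degree less than $J=\lceil n^{1/(8p)}\rceil$ in each covariate, using the observations in $\cX$. Choose $c_0>0$ so that $2c_0\le P\le1-2c_0$ on $\cX$ throughout $\cP$. Let $\hat\rho$ be the logit of $\hat P$ after truncation to $[c_0,1-c_0]$. For a continuously differentiable probability density $w$ on $\R^p$ that vanishes outside $\cX$, put
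\[
\hat a=-\int\hat\rho(x)\nabla w(x)\,dx .
\]
This is an average derivative estimator in the spirit of Powell et al.\ (1989). It does not use $\beta$.

\begin{theorem}
Let $\bar c=\int g'(\beta^\top x)w(x)\,dx$, so that $|\bar c|\le K$. Then
\[
\sup_{\cP}\E\|\hat a-\alpha-\bar c\beta\|=O(n^{-1/2}).
\]
\end{theorem}

For instance, $\hat a$ estimates the coefficient of any covariate that does not affect the hazard at the root-$n$ rate, even if that covariate is correlated with the others. As far as the slopes are concerned, durations are needed only for the scalar $\bar c$.

\section{Examples}

Both examples are analytic calculations.

Ertefaie et al.\ (2013) simulate length-biased data with an exponential baseline, $\beta_0=(-0.5,0.5)^\top$ and $\beta_1=0$. This is case (ii) of Theorem 1 with $c=1$. The naive model holds exactly and $a-\alpha=(-0.5,0.5)^\top$, in agreement with the slope biases of magnitude $0.49$ to $0.51$ in their table. Without the interactions the naive slopes would have been consistent. Moreover, with their coefficients, every Cox model with a non-Weibull baseline makes the naive model misspecified.

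The second example shows a nearly invisible bias at an ordinary sample size, without interaction. Take a Cox model under stationarity with baseline lifetime uniform on $(0,1)$, so that $m(\theta)=1/(1+\theta)$. Let $\gamma=\beta=1$, and let $X$ be a scalar with values in $[-3/2,1/2]$. Then
\[
g(x)=-\tfrac12-h(x+\tfrac12),\qquad h(y)=\log\cosh(y/2+1/4)-\log\cosh(y/2-1/4).
\]
The function $h$ is odd, and is concave for $y\ge0$. To four decimals, $h(1/2)=0.1201$, $h'(1/2)=0.2311$ and $h(1)=0.2273$. Hence $|h(y)-0.232y|<0.005$ on $[-1,1]$, and $\rho$ is within $0.005$ of a line with slope $\alpha-0.232$.

Bernoulli laws whose logits differ by $\epsilon$ have Kullback--Leibler divergence at most $\epsilon^2/8$. By Pinsker's inequality, the law of the sample is within total variation distance $0.005\,n^{1/2}/4$ of a logistic model with the wrong slope. At $n=5000$, no goodness-of-fit test of level $0.05$ has power above $0.14$.

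\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

\textsc{Abbring, J. H. \& van den Berg, G. J.} (2003). The identifiability of the mixed proportional hazards competing risks model. \textit{J. R. Statist. Soc.} B 65, 701--710.

\textsc{Bergeron, P.-J., Asgharian, M. \& Wolfson, D. B.} (2008). Covariate bias induced by length-biased sampling of failure times. \textit{J. Am. Statist. Assoc.} 103, 737--742.

\textsc{Brown, H. J. \& Grabovsky, Y.} (2024). On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178.

\textsc{Chamberlain, G.} (1986). Asymptotic efficiency in semi-parametric models with censoring. \textit{J. Econometrics} 32, 189--218.

\textsc{Chan, K. C. G.} (2013). Survival analysis without survival data: connecting length-biased and case-control data. \textit{Biometrika} 100, 764--770.

\textsc{Cheng, Y.-J. \& Wang, M.-C.} (2012). Estimating propensity scores and causal survival functions using prevalent survival data. \textit{Biometrics} 68, 707--716.

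\textsc{Donoho, D. L. \& Liu, R. C.} (1991). Geometrizing rates of convergence, II. \textit{Ann. Statist.} 19, 633--667.

\textsc{Ertefaie, A., Asgharian, M. \& Stephens, D.} (2013). The propensity score estimation in the presence of length-biased sampling: a nonparametric adjustment approach. arXiv:1311.1400.

\textsc{Gkatzionis, A., Seaman, S. R., Hughes, R. A. \& Tilling, K.} (2023). Relationship between collider bias and interactions on the log-additive scale. arXiv:2308.00568.

\textsc{Keyfitz, N.} (1977). \textit{Applied Mathematical Demography}. New York: Wiley.

\textsc{Powell, J. L., Stock, J. H. \& Stoker, T. M.} (1989). Semiparametric estimation of index coefficients. \textit{Econometrica} 57, 1403--1430.

\textsc{Prentice, R. L. \& Pyke, R.} (1979). Logistic disease incidence models and case-control studies. \textit{Biometrika} 66, 403--411.

\textsc{Rosenbaum, P. R. \& Rubin, D. B.} (1983). The central role of the propensity score in observational studies for causal effects. \textit{Biometrika} 70, 41--55.

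\textsc{Trefethen, L. N.} (2020). Quantifying the ill-conditioning of analytic continuation. \textit{BIT Numer. Math.} 60, 901--915.

\textsc{Vervaat, W.} (1979). On a stochastic difference equation and a representation of non-negative infinitely divisible random variables. \textit{Adv. Appl. Prob.} 11, 750--783.

\endgroup

\section*{Appendix}

We use the following standard fact twice. If $m>0$ and $-(\log m)'$ is completely monotone on $(0,\infty)$, then $m$ is completely monotone, by Leibniz's rule and induction. By Bernstein's theorem, $m$ is then a Laplace transform.

\begin{proof}[Proof of Theorem 1]
The function (\ref{eq:rho}) is real analytic on $\R^p$, so it is affine on $\cX$ if and only if it is affine everywhere.

Suppose that $\beta_1=\beta_0$. If the common value is zero, the assertion is immediate. Otherwise, $\rho$ is affine if and only if $g$ is affine on $\R$. Since $g$ does not change sign, this happens if and only if $g$ is constant. This gives (i).

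Suppose that $\beta_1\ne\pm\beta_0$ and that $\rho$ is affine. If the two vectors are linearly independent, the two arguments of $\ell$ in (\ref{eq:rho}) vary freely, so $\ell$ is affine. Otherwise the shorter vector is $s$ times the longer, with $|s|<1$. Then $\ell(su+b)-\ell(u)$ is affine in $u$ for some constant $b$, whence
\[
\ell''(u)=s^2\ell''(su+b).
\]
The iterates of $u\mapsto su+b$ converge, so repeated substitution gives $\ell''=0$. In both situations $k$ is a constant $c>0$. The converse and the value of $a$ follow from (\ref{eq:rho}). This gives (ii).

Finally, if $\beta_1=-\beta_0\ne0$, the selection term is $\ell(\gamma-u)-\ell(u)$ with $u=\beta_0^\top x$. Its derivative is $k(\gamma-u)+k(u)>0$, which gives (iii).
\end{proof}

\begin{proof}[Proof of Theorem 2]
If two logits agree on $\cX$, they agree on $\R^p$. With no interaction and bounded $k$, (\ref{eq:range}) shows that $(\tilde\alpha-\alpha)^\top x$ is bounded on $\R^p$. Hence $\tilde\alpha=\alpha$.

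For $c>0$, the product $\theta^{-c}m(\theta)$ is a Laplace transform with elasticity $k+c$. Substituting it for $m$ leaves (\ref{eq:rho}) unchanged if $(\alpha_0,\alpha)$ is replaced by $\{\alpha_0+c\gamma,\ \alpha+c(\beta_1-\beta_0)\}$. This proves the claims about the intercept and about interactions.

For unbounded $k$, take $m_\eta(\theta)=\exp\{\theta^{-1}-\theta^{1/2}+\eta(\log\theta)^2\}$. With $c_E$ denoting Euler's constant,
\[
-(\log m_\eta)'(\theta)=\int_0^\infty e^{-\theta s}\{s+(4\pi s)^{-1/2}+2\eta(\log s+c_E)\}\,ds .
\]
The integrand is positive for all sufficiently small $|\eta|$, so $m_\eta$ is then a Laplace transform. Passing from $m_0$ to $m_\eta$ adds $2\eta\gamma u+\eta\gamma^2$ to $g(u)$. This is cancelled by replacing $(\alpha_0,\alpha)$ with $(\alpha_0-\eta\gamma^2,\ \alpha-2\eta\gamma\beta)$.
\end{proof}

Theorem 3 rests on three lemmas. The first is a form of the classical two-constants theorem; compare Trefethen (2020, Theorem 4.1).

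\begin{lemma}\label{lem:strip}
Let $\sigma,r>0$. There is $c>0$ with the following property. If $f$ is analytic with $|f|\le1$ on the strip $|\operatorname{Im}z|<\sigma$, and $|f|\le\epsilon<1$ on $[-r,r]$, then
\[
|f(t)|\le\exp\{-c\,e^{-\pi|t|/(2\sigma)}\log(1/\epsilon)\}\qquad(t\in\R).
\]
\end{lemma}

\begin{proof}
The map $\zeta=e^{\pi z/(2\sigma)}$ takes the strip onto the right half-plane and $[-r,r]$ onto an interval $I=[1/b,b]$. Let
\[
V(\zeta)=\int_I\log\left|\frac{\zeta+s}{\zeta-s}\right|ds .
\]
This function is continuous and nonnegative on the closed half-plane and harmonic in its interior off $I$. It vanishes on the imaginary axis and at infinity. Let $V^*$ be its maximum. As a function of $\zeta$, $\log|f|+(V/V^*)\log(1/\epsilon)$ is subharmonic off $I$. Its upper limit is at most zero on $I$, on the imaginary axis and at infinity, so it is nonpositive everywhere. For real $\zeta>0$, the integrand defining $V$ is at least $2\min(\zeta/s,s/\zeta)\ge(2/b)\min(\zeta,1/\zeta)$. The bound follows.
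\end{proof}

\begin{lemma}\label{lem:upper}
For $j=1,2$, let $m_j\in\cM_K$, $|\gamma_j|\le\Gamma$ and $\|\beta_j\|\le B$, and define $g_j$ by (\ref{eq:g}). Suppose that
\[
|\lambda_0+\lambda^\top x+g_1(\beta_1^\top x)-g_2(\beta_2^\top x)|\le\epsilon\qquad(x\in\cX).
\]
Then, as $\epsilon\to0$ and uniformly in all these quantities,
\[
\|\lambda\|\le\frac{KB(|\gamma_1|+|\gamma_2|)+o(1)}{2\log\log(1/\epsilon)} .
\]
\end{lemma}

\begin{proof}
Assume that $b=\|\lambda\|>0$ and $\epsilon<1$. On the line $x=x_0+t\lambda/b$, the function in the hypothesis has the form
\[
\Delta(t)=b_0+bt+g_1(u_1+b_1t)-g_2(u_2+b_2t),\qquad|b_1|,|b_2|\le B .
\]
We have $|\Delta|\le\epsilon$ on $[-r,r]$. By (\ref{eq:range}), $|b_0|\le2K\Gamma+1$ and $b\le(4K\Gamma+2)/r$.

Fix $\eta\in(0,1)$ and put $\sigma=(1-\eta)\pi/(2B)$. In this proof, $C$ and $c$ denote positive constants depending only on $\eta,K,\Gamma,B$ and $r$. For $z=t+iy$ with $|y|<\sigma$, and $d=0,1$, define
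\[
\phi_{jd}(z)=m_j(e^{u_j+d\gamma_j+b_jz})/m_j(e^{u_j}).
\]
The real part of $e^{u_j+d\gamma_j+b_jz}$ is at least $\sin(\eta\pi/2)$ times its modulus, so $\phi_{jd}$ is analytic on the strip. Since $|m_j(\theta)|\le m_j(\operatorname{Re}\theta)$ and $u\mapsto\log m_j(e^u)$ is $K$-Lipschitz,
\begin{equation}\label{eq:phi}
|\phi_{jd}(t+iy)|\le Ce^{KB|t|},\qquad\phi_{jd}(t)\ge c\,e^{-KB|t|}.
\end{equation}

Let $F(z)=e^{b_0+bz}\phi_{11}(z)\phi_{20}(z)-\phi_{10}(z)\phi_{21}(z)$. On the real line,
\[
F(t)=\phi_{10}(t)\phi_{21}(t)\{e^{\Delta(t)}-1\}.
\]
Thus $|F(t+iy)|\le Ce^{C|t|}$ on the strip and $|F|\le C\epsilon$ on $[-r,r]$. On the strip we also have
\[
|\cosh(Bz/2)|\ge\cosh(Bt/2)\cos(By/2)\ge e^{B|t|/2}/3 .
\]
Lemma \ref{lem:strip} therefore applies to $F(z)/\{C\cosh^q(Bz/2)\}$ for a sufficiently large constant $C$ and fixed integer $q$. Together with (\ref{eq:phi}), it gives
\[
|e^{\Delta(t)}-1|\le C\exp\{C|t|-c\,e^{-B|t|/(1-\eta)}\log(1/\epsilon)\}\qquad(t\in\R).
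\]

Put $L=\log\log(1/\epsilon)$ and $\tau=(1-\eta)^2L/B$. At $t=\pm\tau$ the last bound is at most $C\exp(CL-ce^{\eta L})$, which tends to zero. Hence $\Delta(\tau)-\Delta(-\tau)\to0$ uniformly, and (\ref{eq:range}) yields
\[
2\tau b\le K(|\gamma_1|+|\gamma_2|)+o(1).
\]
Since $\eta$ is arbitrary, the lemma follows.
\end{proof}

The next lemma constructs the least favourable baseline hazards.

\begin{lemma}\label{lem:lower}
There are functions $m_N\in\cM_K$ and constants $\kappa_N\sim K/(2\log N)$, for $N=2,3,\dots$, such that the function $g$ formed from $m_N$ satisfies
\begin{equation}\label{eq:lin}
|g(u)-g(0)+\kappa_N\gamma u|\le6\kappa_N|\gamma u|\exp(-Ne^{-|u|-|\gamma|}/2)\qquad(u,\gamma\in\R).
\end{equation}
Each $m_N$ arises from a Cox model under stationarity, whose baseline hazard is nondecreasing if $K=1$. Moreover, $m_N^*(\theta)=\theta^{-K}/m_N(\theta)$ belongs to $\cM_K$.
\end{lemma}

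\begin{proof}
Let $\mathcal L=(\mathbb Z+1/2)^2$ and $\mathcal L_N=\{j\in\mathcal L:\|j\|\le N\}$. Comparison with an integral gives
\[
A_N=\sum_{j\in\mathcal L_N}\|j\|^{-2}=2\pi\log N+O(1).
\]
Put $\kappa_N=K\pi/A_N$. Draw $j$ from $\mathcal L_N$ with probability $\|j\|^{-2}/A_N$, and set $S=\|j\|^2/N$. Write $\nu(\theta)=\E e^{-\theta S}$. Let $S_1,S_2,\dots$ be copies of $S$ and let $U_1,U_2,\dots$ be uniform on $(0,1)$, all independent. Define
\[
Z=\sum_{i\ge1}(U_1\cdots U_i)^{1/K}S_i,\qquad m_N(\theta)=\E e^{-\theta Z}.
\]
The variable $Z$ has finite mean and unbounded support. It can be written as $Z=U_1^{1/K}Y$ with $Y=S_1+Z'$, where $Z'$ is a copy of $Z$ independent of $(U_1,S_1)$.

\emph{The baseline hazard.} Conditioning on $Y$ shows that $Z$ has density
\[
f_Z(s)=Ks^{K-1}\E\{Y^{-K}1(Y>s)\}\qquad(s>0).
\]
This is positive and continuous, because $Y$ is unbounded and has no atoms. It is nonincreasing if $K=1$. Let $\Lambda$ be the quantile function of $Z$ on $[0,1)$, with $\Lambda(t)=\infty$ for $t\ge1$. Then $\Lambda$ is a cumulative hazard with hazard $1/f_Z\{\Lambda(t)\}$, and $\int_0^\infty e^{-\theta\Lambda(t)}dt=m_N(\theta)$, as required.

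\emph{The elasticity.} Conditioning on $U_1$ instead gives
\[
\theta^Km_N(\theta)=K\int_0^\theta t^{K-1}\nu(t)m_N(t)\,dt .
\]
Differentiation shows that $k(u)=K\{1-\nu(e^u)\}$, so $m_N\in\cM_K$. It also shows that $-(\log m_N^*)'=K\nu(\theta)/\theta$, which is completely monotone. Thus $m_N^*$ is a Laplace transform with elasticity $K-k$, and belongs to $\cM_K$.

\emph{Near linearity.} With $\theta=e^u$,
\[
k'(u)=K\theta\,\E(Se^{-\theta S})=\kappa_N\,\frac{\theta}{\pi N}\sum_{j\in\mathcal L_N}e^{-\theta\|j\|^2/N}.
\]
Poisson summation in each coordinate gives
\begin{equation}\label{eq:poisson}
\frac{\theta}{\pi N}\sum_{j\in\mathcal L}e^{-\theta\|j\|^2/N}=\vartheta^2,\qquad
\vartheta=\sum_{l\in\mathbb Z}(-1)^le^{-\pi^2l^2N/\theta}>0 .
\end{equation}
The alternating series bounds give $1-2e^{-\pi^2N/\theta}\le\vartheta\le1$, and hence $1-4e^{-\pi^2N/\theta}\le\vartheta^2\le1$. By (\ref{eq:poisson}) with $\theta/2$ in place of $\theta$, the terms with $\|j\|>N$ contribute at most
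\[
e^{-\theta N/2}\,\frac{\theta}{\pi N}\sum_{j\in\mathcal L}e^{-\theta\|j\|^2/(2N)}\le2e^{-\theta N/2}.
\]
Consequently
\[
|k'(u)-\kappa_N|\le6\kappa_N\exp(-Ne^{-|u|}/2).
\]
Substituting this in $g(u)-g(0)=-\int_0^u\int_0^\gamma k'(s+t)\,dt\,ds$ proves (\ref{eq:lin}).
\end{proof}

\begin{proof}[Proof of Theorem 3]
Lemma \ref{lem:upper} gives the upper bound for $\omega_2$. With $\gamma_2=0$, it gives the upper bound for $\omega_1$.

For the lower bounds, fix a unit vector $v$ and define two parameter values by
\begin{equation}\label{eq:pair}
m=m_N,\qquad\beta=Bv,\qquad\gamma=\pm\Gamma,\qquad\alpha_0=-g(0),\qquad\alpha=\pm\kappa_N\Gamma Bv,
\end{equation}
where the signs agree and $g$ is formed with the chosen $\gamma$. Both belong to $\cP$ for large $N$, by (\ref{eq:range}). By (\ref{eq:lin}), for every $s>0$ their logits satisfy
\begin{equation}\label{eq:flat}
|\rho_\pm(x)|\le6\kappa_N\Gamma Bs\exp(-Ne^{-Bs-\Gamma}/2)\qquad(|v^\top x|\le s).
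\end{equation}
Take $s=\max_{\cX}\|x\|$ and $N=\lceil2e^{Bs+\Gamma}\log(1/\epsilon)\rceil$. Since $\kappa_N\to0$, we have $|\rho_\pm|\le\epsilon/2$ on $\cX$ for small $\epsilon$. Hence $\omega_1(\epsilon)\ge\kappa_N\Gamma B$ and $\omega_2(\epsilon)\ge2\kappa_N\Gamma B$. Finally, $\kappa_N\sim K/\{2\log\log(1/\epsilon)\}$.
\end{proof}

The last lemma collects routine properties of the polynomial fit $\hat P$. From here on, constants are uniform over $\cP$.

\begin{lemma}\label{lem:pilot}
There is an event $\cE$ of probability $1-O(n^{-1/2})$ such that
\[
\E\Bigl(1_{\cE}\sup_{\cX}|\hat P-P|^2\Bigr)\le Cn^{-5/8},\qquad
\E\Bigl[1_{\cE}\Bigl\{\int_{\cX}(\hat P-P)h\Bigr\}^2\Bigr]\le\frac Cn\int_{\cX}h^2
\]
for every nonrandom square integrable function $h$.
\end{lemma}

\begin{proof}
Since $s^je^{-s}\le C_je^{-s/2}$ for $s\ge0$, every $m\in\cM_K$ satisfies
\[
|\theta^jm^{(j)}(\theta)|\le C_jm(\theta/2)\le2^KC_jm(\theta).
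\]
Thus each derivative of $\ell$ of positive order is bounded uniformly over $\cM_K$, and each derivative of $P$ is bounded uniformly over $\cP$.

Let $\Phi$ be the vector of the $J^p$ products of Legendre polynomials of degrees less than $J$, orthonormal on $\cX$ and set to zero elsewhere. Then $\|\Phi\|^2\le CJ^{2p}\le Cn^{1/4}$. By Jackson's approximation theorem, $P=\Phi^\top\xi+e$ on $\cX$ for some $\xi$, with $\sup|e|\le CJ^{-4p}\le Cn^{-1/2}$. Set $e=0$ off $\cX$.

Let $G=n^{-1}\sum_i\Phi(X_i)\Phi(X_i)^\top$. By A5, $\E G\ge q_0I$. The expected squared Frobenius norm of $G-\E G$ is at most $\sup\|\Phi\|^4/n\le Cn^{-1/2}$. Hence $\cE=\{G\ge q_0I/2\}$ has the stated probability. On $\cE$, $\hat P=\Phi^\top\hat\xi$, where
\[
\hat\xi-\xi=G^{-1}\frac1n\sum_i\Phi(X_i)e(X_i)+G^{-1}\frac1n\sum_i\Phi(X_i)\{D_i-P(X_i)\}.
\]
The first term has norm at most $(2/q_0)^{1/2}\sup|e|$, because least squares projection is a contraction. Given the covariates, the second has mean zero and covariance at most $G^{-1}/(4n)$. Therefore, for every fixed vector $b$,
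\[
\E[1_{\cE}\{b^\top(\hat\xi-\xi)\}^2]\le C\|b\|^2/n .
\]
Summing over coordinate vectors gives $\E(1_{\cE}\|\hat\xi-\xi\|^2)\le Cn^{-7/8}$. With the bounds on $\|\Phi\|$ and $e$, this proves the first inequality. The second follows on taking $b=\int\Phi h$ and using Bessel's inequality and the bound on $e$.
\end{proof}

\begin{proof}[Proof of Theorem 4]
Each member of $\cP$ is compatible with the given $Q$. Indeed, the selection weight of $x$, averaged over treatment, is at least $m(1)e^{-K\Gamma-KB\|x\|}$. Its reciprocal is $Q$-integrable in both cases, and reweighting $Q$ by that reciprocal defines the law of $X^{pop}$.

\emph{Lower bounds.} In case (i), let $s_n$ be a constant bounding $\|X\|$. In case (ii), let $s_n=(2\log n)^{1/2}$. In both cases $nQ(|v^\top x|>s_n)\to0$. Use the pair (\ref{eq:pair}) with $N=\lceil4e^{Bs_n+\Gamma}\log n\rceil$. By (\ref{eq:flat}), the total variation distance $t_n$ between the two laws of the sample satisfies
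\[
t_n\le n\{Q(|v^\top x|>s_n)+Cs_nn^{-2}\}\to0 .
\]
The two values of $v^\top\alpha$ differ by $2\kappa_N\Gamma B$. By the triangle inequality, the two risks of any estimator sum to at least $2\kappa_N\Gamma B(1-t_n)$. Hence
\[
R_n\ge\kappa_N\Gamma B(1-t_n)\sim\frac{K\Gamma B}{2(Bs_n+\log\log n)},
\]
which is the required bound in each case.

This pair lies in the subclass (a). For (b), replace its second member by the parameter value with $m=m_N^*$, $\gamma=\Gamma$, $\beta=Bv$, $\alpha=-\kappa_N\Gamma Bv$ and $\alpha_0=-g^*(0)$. Its selection term is $g^*=-K\Gamma-g$, where $g$ is that of the first member. Its logit is therefore $-\rho_+$, and the same argument applies. It remains to prove the upper bounds over all of $\cP$.

\emph{Upper bound in case (i).} Let $\mathcal C$ be the set of members of $\cP$ with $\sup_{\cX}|P-\hat P|<n^{-1/4}$. Let $\hat\psi$ be the midpoint of the infimum and supremum of $v^\top\alpha$ over $\mathcal C$, or zero if $\mathcal C$ is empty. These extremes are semicontinuous in the coefficients of $\hat P$, so $\hat\psi$ is measurable. The logits of any two members of $\mathcal C$ differ by at most $Cn^{-1/4}$ on $\cX$. By Lemma \ref{lem:pilot} and Markov's inequality, $\mathcal C$ contains the true value with probability $1-O(n^{-1/8})$. The error never exceeds $2M$. Thus, by Theorem 3,
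\[
R_n\le\tfrac12\omega_2(Cn^{-1/4})+O(n^{-1/8})\sim\frac{K\Gamma B}{2\log\log n}.
\]

\emph{Upper bound in case (ii).} Fix $\eta\in(0,1)$ and put $\tau=(1-\eta)(2\log n)^{1/2}$. Form the two-by-two table of treatment against membership of the balls of radius $1/\tau$ centred at $\tau v$ and $-\tau v$. The function $\rho$ is $(M+KB)$-Lipschitz, and $|\rho(0)|\le M+K\Gamma$. Each cell therefore has probability at least
\[
C^{-1}\tau^{-p}\exp(-\tau^2/2-C\tau)\ge n^{\eta-1}
\]
for large $n$. By Chebyshev's inequality, with probability $1-O(n^{-\eta/2})$ all four counts are within a factor $1\pm n^{-\eta/4}$ of their means. On this event, uniformly over $\cP$, the log odds ratio of the table is
\[
\rho(\tau v)-\rho(-\tau v)+o(1)=2\tau v^\top\alpha+g(\tau\beta^\top v)-g(-\tau\beta^\top v)+o(1).
\]
Divide it by $2\tau$ and truncate to $[-M,M]$, using zero if a cell is empty. By (\ref{eq:range}), this estimator has risk at most $\{K\Gamma+o(1)\}/(2\tau)$. Since $\eta$ is arbitrary, the bound follows.
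\end{proof}

\begin{proof}[Proof of Theorem 5]
By (\ref{eq:g}) and integration by parts, $-\int\rho\nabla w=\int w\nabla\rho=\alpha+\bar c\beta$. Because $P$ lies at distance at least $c_0$ from the truncation points,
\[
\Bigl|\hat\rho-\rho-\frac{\hat P-P}{P(1-P)}\Bigr|\le C(\hat P-P)^2\qquad\text{on }\cX .
\]
Apply Lemma \ref{lem:pilot} with $h$ equal to each component of $\nabla w/\{P(1-P)\}$. On $\cE$, the linear term contributes $O(n^{-1/2})$ to the expected error, and the remainder contributes $O(n^{-5/8})$. Off $\cE$ the error is bounded, and $\pr(\cE^c)=O(n^{-1/2})$.
\end{proof}

\end{document}
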